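# The Fixed Point Method Works for Nondegenerate Heterogeneous Systems with Widely Spread Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady state of $n$ interacting objects is usually estimated by solving a fixed point equation. To justify this, one normally has to prove that all trajectories of the mean field ODE converge to the fixed point, which is hard and can be false. We show that heterogeneity can replace this step. We consider objects with mean field interactions, each mixing at its own speed, and we assume that no speed range $[\lambda,2\lambda)$ holds more than a small constant share of the population. A static condition then suffices: the fixed point equation must stay nondegenerate when the slowest objects are frozen. Under these assumptions the fixed point is a global attractor. For objects of equal weight, the mean field and refined mean field approximations have errors $O(1/n)$ and $O(1/n^2)$, at all times and in steady state, with constants independent of the speeds. For objects that differ only in speed, the static condition is also necessary for such uniform accuracy, and the stationary covariance is asymptotically determined by the fixed point map alone. Our examples are a random access protocol and a feedback ring for which the fixed point method fails when speeds are equal.

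## 1 Introduction

The fixed point method analyzes a large system one object at a time. It freezes the environment of an object, computes the object's stationary law, and asks that these laws reproduce the environment. The computation is static, but its justification is dynamic: the usual theorems require the fixed point to attract every trajectory of the mean field ODE [4, 11, 19]. Uniqueness of the fixed point is not enough, because the population may oscillate [4, 5]. Global attraction therefore has to be proved model by model.

Heterogeneity seems to make this harder. Allmeier and Gast [1] proved that, for $n$ different objects, the mean field and refined mean field approximations have errors $O(1/n)$ and $O(1/n^2)$ on a finite horizon. They left the steady state open because it requires control of the long-run behavior of the ODE, whose dimension grows with $n$. The recent steady-state results of Ying [20, 21] take such control as an assumption.

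In this paper we show that enough heterogeneity provides this control. Give object $k$ a speed $\lambda_k$, and let $\gamma$ be the largest share of the population whose speeds lie within one octave $[\lambda,2\lambda)$. Besides mean field scaling and mixing of each object, we assume that:

- $\gamma$ is below a constant $\gamma_0$ that does not depend on $n$;
- when any number of the slowest objects are frozen, the fixed point equation of the others is nondegenerate.

Neither condition mentions trajectories. We prove that the fixed point $x^*$ is then a global attractor and that, for objects of equal weight, in steady state,
$$\mathbb P(S_k=s)=x^*_{k,s}+O(1/n),\qquad \mathbb P(S_k=s)=x^*_{k,s}+v^*_{k,s}+O(1/n^2),$$
where $v^*$ is the stationary refinement term. The transient bounds of [1] also hold uniformly in time. We need no reversibility, monotonicity, small feedback gain or low-rank structure.

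To give some intuition, consider an oscillation of period $h$. Objects much faster than $1/h$ respond statically, and objects much slower than $1/h$ do not respond. Only a share $O(\gamma)$ responds with a delay. The nondegeneracy condition prevents the static part from amplifying this share. The difficulty is to make the argument nonlinear and global, and to run it through an unbounded number of time scales with no gaps between them.

We also show that neither condition can be dropped. For objects that follow a common rule at different speeds, the static condition is *equivalent* to time-uniform mean-square accuracy $O(1/n)$ for all sufficiently spread speeds. Moreover, no single threshold $\gamma_0$ makes every nondegenerate rule stable. In the same setting we obtain the stationary covariance in closed form as $\gamma\to0$.

The threshold $\gamma_0$ given by our proof is very small. Our results do not cover equal speeds, nor the two examples of [1] as they are parametrized there.

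*Roadmap.* Section 2 discusses related work and Section 3 defines the model. Section 4 states the results and Section 5 applies them. Section 6 contains the main proofs, and Section 7 concludes. The remaining proofs are in the appendix.

## 2 Related Work

*Generator methods and refined approximations.* We compare generators as in [11, 14, 19] and use the refinement of [12]. From [1] we take the indicator representation, the integral form of the refinement, and the idea of sorting derivatives by the objects they involve. The derivative bounds of [1] grow exponentially in time. Ours are integrable in time, on the scale of the fastest object involved.

For heterogeneous systems in steady state, Ying proves an $O(1/n)$ mean-square bound [20], and a refinement of weighted occupancies with error down to $O(n^{-3/2})$ [21]. These results allow equal speeds. They assume both global stability and integrability of the derivatives of the flow.

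*Validity of the fixed point method.* The gap between uniqueness and global attraction is discussed in [4, 5, 18]. Two-scale models are treated in [2], again under a stability assumption. Classical singular perturbation theory requires separated time scales and stable fast subsystems. We assume neither.

*Stabilization by heterogeneity.* The closest earlier idea that we know is the theorem of Fisher and Fuller [10]: a matrix whose leading principal minors are nonzero can be stabilized by a diagonal rescaling. Our condition is a nonlinear analogue of theirs. Their result is linear, and chooses one scale per coordinate to suit the matrix. Ours is global, holds for every sufficiently spread profile, and needs only a range of speeds independent of $n$.

Dispersed frequencies or delays are known to stop coupled oscillators [3, 16], and Duthie [7] finds numerically that varied response rates favor stability. Eigenvalue and sign conditions like ours are known to give *uniqueness* of fixed points [13, 17].

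## 3 The Heterogeneous Population Model

### 3.1 State Representation

There are $n$ objects with a finite state space $\mathcal S$. Object $k$ has a *speed* $\lambda_k>0$ and a *weight* $a_k>0$, which measures its influence on the others. We assume that $\lambda_1\ge\dots\ge\lambda_n$ and $\sum_k a_k=1$. The standard case is $a_k=1/n$.

Let $S_k(t)$ be the state of object $k$, and let $X_k(t)=\mathbf 1_{S_k(t)}$ be the corresponding unit row vector. Then $X(t)$ lies in the product $\mathcal X$ of $n$ probability simplices. Let $\mathcal T$ be the space of $u=(u_1,\dots,u_n)$ such that each $u_k$ sums to zero. We write $|\cdot|$ for the $\ell^1$ norm and
$$\|u\|=\sum_k a_k|u_k|.$$

### 3.2 Interaction Model

A transition $e$ consists of a nonempty set $M_e$ of at most $d$ objects, and of a move $s_k\to s_k'\ne s_k$ for each $k\in M_e$. It changes $X$ by $\Delta_e\in\mathcal T$ and occurs at rate $r_e(X)$, where
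$$r_e(x)=\rho_e(x)\prod_{k\in M_e}x_{k,s_k}.$$
The function $\rho_e$ is $C^4$ near $\mathcal X$ and nonnegative on $\mathcal X$.

**(A1) Mean field scaling.** For $x\in\mathcal X$, $0\le j\le4$ and $u^1,\dots,u^j\in\mathcal T$,
$$|D^j\rho_e(x)[u^1,\dots,u^j]|\le\bar\rho_e\prod_i\|u^i\|,\qquad\text{where }\ \bar\rho_e=\bar r\min_{k\in M_e}\Big(\lambda_k\prod_{\ell\in M_e\setminus\{k\}}a_\ell\Big).$$

With $\lambda_k=1$ and $a_k=1/n$, this contains the model of [1]: participants that do not move are summed into $\rho_e$.

### 3.3 Spread of the Speeds

Define
$$\varepsilon=\max_k a_k,\qquad \gamma=\max_{\lambda>0}\sum_{k:\ \lambda\le\lambda_k<2\lambda}a_k,$$
so that $\varepsilon\le\gamma\le1$. Here are two profiles for which $\gamma$ is small.

- If $a_k=1/n$ and $\lambda_k=\Lambda^{-k/n}$, then $\gamma\le 1/\log_2\Lambda+1/n$. The range $\Lambda$ may be a large constant or may grow arbitrarily fast with $n$.
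- Suppose that activity follows Zipf's law, $\lambda_k=1/(k+k_0)$ with $k_0\ge0$, and that $a_k\propto\lambda_k$. With $H=\log(1+n/(k_0+1))$, we have $\gamma\le2/H$ and $\varepsilon\le1/((k_0+1)H)$.

### 3.4 Main Notations

The projection $\Pi_j$ keeps the $j$ fastest objects and sets the other components to zero. We let $j(t)=\#\{k:\lambda_kt\ge1\}$. The positive constants $C,c,\gamma_0$ depend only on $|\mathcal S|$, $d$, $\bar r$, and the constants $\underline r,\delta,\kappa$ below. They do not depend on $n$, the speeds, the weights or time. The value of $C$ may change from line to line.

## 4 Main Results

### 4.1 Drift, Mean Field Approximation and Fixed Point Map

The drift $f(x)=\sum_e r_e(x)\Delta_e$ has the form
$$f_k(x)=\lambda_k\,x_kQ_k(x).$$
Here $Q_k(x)$ is the rate matrix whose $(s,s')$ entry is the sum of $\lambda_k^{-1}\rho_e(x)\prod_{\ell\in M_e\setminus\{k\}}x_{\ell,s_\ell}$ over the transitions that move $k$ from $s$ to $s'$. The mean field approximation $\phi_t(x)$ is the solution of $\dot\phi=f(\phi)$ that starts at $x$. It stays in $\mathcal X$.

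**(A2) Each object mixes at its own speed.** For each $k$ there is a spanning tree on $\mathcal S$, directed toward its root, on whose edges $Q_k(x)\ge\underline r>0$ for all $x\in\mathcal X$.

Hence $Q_k(x)$ has a unique stationary law $F_k(x)$. The fixed point method solves $x=F(x)$. If all but the $j$ fastest objects are frozen, the equation becomes $\Pi_j(x-F(x))=0$.

**(A3) Static nondegeneracy.** There are $\delta>0$ and $\kappa\ge1$ such that, for all $j$ and all $x\in\mathcal X$ with $\|\Pi_j(x-F(x))\|\le\delta$, the map $I-\Pi_jDF(x)$ has an inverse on $\mathcal T$ of norm at most $\kappa$.

### 4.2 Global Attraction

**Theorem 1.** *Assume (A1)–(A3). There is $\gamma_0>0$ such that the following holds if $\gamma\le\gamma_0$. The map $F$ has a unique fixed point $x^*$, every trajectory converges to it, and all eigenvalues of $Df(x^*)$ on $\mathcal T$ have negative real part. For all $x,x'\in\mathcal X$ and $t\ge0$, writing $\phi_t=\phi_t(x)$,*
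$$\|\phi_t(x)-\phi_t(x')\|\le C\|x-x'\|,\qquad\int_0^\infty\|\dot\phi_\tau\|\,d\tau\le C,\qquad t\|\dot\phi_t\|\le C\gamma, \tag{1}$$
$$\|\Pi_{j(t)}(\phi_t-F(\phi_t))\|+\|(I-\Pi_{j(t)})(\phi_t-x)\|\le C\gamma. \tag{2}$$

By (2), at time $t$ the objects faster than $1/t$ have nearly solved their own fixed point equation, while the others have barely moved. The population thus solves $x=F(x)$ by continuation, much like the homotopy method of [6].

*Key ideas of the proof.* We write the linearized ODE as a Volterra equation and invert it one object at a time, from the fastest to the slowest. Object $j$ sees the faster objects as nearly static, so (A3) bounds their reaction. Adding this object multiplies the norm of the inverse by only $1+O(a_j)$. The argument requires a trajectory that varies slowly in $\log t$, and the bound on the inverse in turn proves that it does.

### 4.3 Accuracy of the Mean Field Approximation

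**Theorem 2.** *Assume (A1)–(A3) and $\gamma\le\gamma_0$. Let $X(0)=x$, $t\ge0$ and $\phi=\phi_t(x)$. For all $k\ne\ell$, all states $s,s'$ and all $h_1,\dots,h_n\in[-1,1]^{\mathcal S}$,*
$$|\mathbb P(S_k(t)=s)-\phi_{k,s}|\le C\varepsilon,\qquad|\mathbb P(S_k(t)=s,\,S_\ell(t)=s')-\phi_{k,s}\phi_{\ell,s'}|\le C\varepsilon,$$
$$\mathbb E\Big(\sum_k a_k\langle h_k,X_k(t)-\phi_k\rangle\Big)^2\le C\varepsilon.$$
*The same bounds hold under every stationary law of $X$, with $\phi=x^*$.*

### 4.4 Accuracy of the Refined Mean Field Approximation

The refinement $v(x,t)$ of [1, 12] solves the following equations from zero initial conditions, with coefficients evaluated at $\phi_t(x)$:
$$\dot v=Df\,v+\tfrac12D^2f\cdot w,\qquad\dot w=Df\,w+w\,Df^{\mathsf T}+\sum_e r_e\,\Delta_e\otimes\Delta_e.$$
By Theorem 1, $(v,w)$ converges to the unique equilibrium $(v^*,w^*)\in\mathcal T\times\mathcal T^{\otimes2}$ of these equations at $x^*$.

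**Theorem 3.** *Assume (A1)–(A3) and $\gamma\le\gamma_0$. If $X(0)=x$, then for all $k$, $s$ and $t\ge0$,*
$$|\mathbb P(S_k(t)=s)-\phi_t(x)_{k,s}-v_{k,s}(x,t)|\le C\varepsilon^2.$$
*Under every stationary law, $|\mathbb P(S_k=s)-x^*_{k,s}-v^*_{k,s}|\le C\varepsilon^2$.*

*Key ideas of the proof.* Object $\ell$ jumps at a rate of order $\lambda_\ell$. We show that the effect of one jump, integrated over all time, carries a factor $1/\lambda_\ell$, even though much slower objects remember it. The speeds therefore cancel in the comparison of generators.

### 4.5 Objects with a Common Rule

A *rule* is a $C^4$ map $Q$ from the simplex on $\mathcal S$ to rate matrices, whose everywhere-positive entries form a strongly connected graph. A population follows the rule if $a_k=1/n$ and each object $k$ jumps alone, at rates $\lambda_kQ(m(X))$, where $m(x)=\frac1n\sum_kx_k$. In this subsection, constants depend only on the rule.

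Let $\bar F(m)$ be the stationary law of $Q(m)$. We call the rule *nondegenerate* if $I-\theta D\bar F(m)$ is invertible on zero-sum vectors whenever $\theta\in[0,1]$ and $m\ge\theta\bar F(m)$ componentwise. It suffices that $D\bar F$ never has a real eigenvalue in $[1,\infty)$. Non-real eigenvalues are unrestricted.

**Theorem 4.**

*(a) A rule is nondegenerate if and only if there are $\gamma_0,C>0$ such that*
$$\mathbb E\,|m(X(t))-m(\phi_t(x))|^2\le C/n \tag{3}$$
*for all $n$, all speeds with $\gamma\le\gamma_0$, all initial states $x$ and all $t\ge0$. In that case (A1)–(A3) hold.*

*(b) For every $\gamma_1\in(0,1]$ there is a nondegenerate rule whose fixed point is linearly unstable for every $n$ and all speeds with $\gamma\ge\gamma_1$.*

As $\gamma\to0$, the fluctuations also become static. They depend on the rule only through $\bar F$, and no Lyapunov equation has to be solved.

**Theorem 5.** *Consider a nondegenerate rule with fixed point $m^*=\bar F(m^*)$, and let $J=D\bar F(m^*)$. For $\gamma$ small enough, in steady state,*
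$$n\,\mathbb E\big[(m(X)-m^*)^{\otimes2}\big]=\int_0^1\sum_s m^*_s\big((I-\theta J)^{-1}(\mathbf 1_s-m^*)\big)^{\otimes2}d\theta+O(\gamma).$$

In particular, the order $1/n$ in (3) cannot be improved.

## 5 Applications

Assumption (A3) can often be read from signs. Suppose that objects jump alone and that $Q_k(x)=\tilde Q_k(y)$, where $y=\sum_\ell a_\ell x_\ell O_\ell\in\mathbb R^p$ and the matrices $O_\ell$ have entries in $[-1,1]$. Suppose also that, on a box containing the values of $y$, the $\tilde Q_k$ are rate matrices that are uniformly bounded in $C^4$ and satisfy (A2). Let $\tilde F_k(y)$ be the stationary law of $\tilde Q_k(y)$. The *static response* of object $k$ is $R_k(y)=\tilde F_k(y)O_k$.

**Proposition 6.** *Suppose that each entry of $DR_k(y)$ is always nonnegative, always nonpositive, or always zero, with the same pattern for all $k$. Suppose that every directed cycle of the resulting signed graph, loops included, is negative. Then (A1) and (A3) hold, with constants depending only on $|\mathcal S|$, $p$, $\underline r$ and the $C^4$ bound.*

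Thus negative feedback of any fixed strength cannot sustain oscillations of the ODE once the speeds are spread enough.

### 5.1 Application to Random Access with Backoff

Node $k$ in stage $s\in\{0,\dots,b\}$ attempts to transmit at rate $\lambda_kq_{k,s}$, where $1\ge q_{k,0}\ge\dots\ge q_{k,b}\ge\underline q>0$. Let $a_k\propto\lambda_k$, so that $y=\sum_\ell a_\ell q_{\ell,S_\ell}$ is the normalized total attempt rate. An attempt collides with probability $\chi=1-\mathrm e^{-\alpha y}$, where $\alpha$ is the load. A success resets the stage to $0$, and a collision increases it by one modulo $b+1$.

For identical nodes, [5] proves global attraction under the low-load condition $\alpha q_{k,0}\le1$. For our model, (A2) holds with $\underline r=\underline q\,\mathrm e^{-\alpha}$, and
$$R_k(y)=\frac{\sum_s\chi^s}{\sum_s\chi^s/q_{k,s}}.$$
This function is nonincreasing [15], because $1/R_k$ is the mean of a nondecreasing sequence under the law proportional to $\chi^s$. Proposition 6 applies. Theorems 1–3 therefore hold at every load and for all monotone backoff sequences, provided that $\gamma\le\gamma_0(\alpha,b,\underline q)$. This includes every large enough Zipf population with fixed $k_0$.

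### 5.2 Application to a Ring of Negative Feedback

This example is a variant of the cyclic model of [9]. Each object carries $N$ spins in $\{-1,1\}$, indexed cyclically, with $N$ odd. Let $y_i$ be the population mean of spin $i$. At rate $\lambda_k$, object $k$ redraws spin $i$ with mean $-\tanh(\beta y_{i-1})$.

The only cycle is negative, so Proposition 6 applies for every gain $\beta>0$. The fixed point is the uniform law, for which $y=0$.

**Proposition 7.** *Let $N=3$ and $\beta>2$, and consider the steady state. With equal speeds, $\liminf_n\mathbb E\sum_iy_i^2>0$. With $\gamma$ small enough,*
$$n\,\mathbb E\sum_iy_i^2=\frac1{1+\beta}+2\int_0^1\frac{d\theta}{1-\beta\theta+\beta^2\theta^2}+O(\gamma).$$

The two populations have the same fixed point equation. Its prediction is wrong for the homogeneous population and right for the heterogeneous one.

## 6 Proofs

We assume (A1)–(A3) throughout this section.

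### 6.1 Notation and Basic Estimates

By (A1) and Leibniz's rule, for every row vector $p$ and $0\le j\le4$,
$$|p\,D^jQ_k(x)[u^1,\dots,u^j]|\le C|p|\prod_i\|u^i\|. \tag{4}$$
Given a continuous path $x(\cdot)$ in $\mathcal X$, let $P_k(\tau,t)$ be the transition matrix generated by $\lambda_kQ_k(x(\cdot))$. By (A2) and (4), after a time $1/\lambda_k$ this chain is at the root with probability bounded below, whatever its initial state. Hence
$$|pP_k(\tau,t)|\le C\mathrm e^{-c\lambda_k(t-\tau)}|p|\qquad\text{if $p$ sums to zero.} \tag{5}$$
We fix this value of $c$. Taking a constant path shows that $-Q_k(x)$ has a bounded inverse $Z_k(x)$ on zero-sum vectors. Differentiating $F_kQ_k=0$ gives $DF_k[u]=F_k\,DQ_k[u]\,Z_k$. Therefore
$$|DF_k(x)[u]|\le C\|u\|,\qquad|DF_k(x)[u]-DF_k(x')[u]|\le C\|x-x'\|\,\|u\|. \tag{6}$$

Grouping the objects by octaves gives, for every $h>0$,
$$\sum_ka_k\min\{\lambda_kh,\ 1/(\lambda_kh)\}\le4\gamma. \tag{7}$$
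Let $E_k(h)=\lambda_k\mathrm e^{-c\lambda_kh}$ and $E=\sum_ka_kE_k$. These functions have integral $1/c$, and (7) gives $hE(h)\le C\gamma$. We also have
$$\int_0^tE_k(t-\tau)\log(t/\tau)\,d\tau\le C\min\{\lambda_kt,\ 1/(\lambda_kt)\}. \tag{8}$$
The first bound follows from $E_k\le\lambda_k$. For the second, use $E_k(t-\tau)\le C/(\lambda_kt^2)$ when $\tau\le t/2$, and $\log(t/\tau)\le2(t-\tau)/t$ otherwise.

Now let $x(\cdot)$ solve the ODE. Define a kernel and an operator by
$$(K(t,\tau)u)_k=\lambda_k\,x_k(\tau)\,DQ_k(x(\tau))[u]\,P_k(\tau,t),\qquad(\mathcal Ky)(t)=\int_0^tK(t,\tau)y(\tau)\,d\tau.$$
By (4) and (5), $|(K(t,\tau)u)_k|\le CE_k(t-\tau)\|u\|$. Suppose that $y$ and $\sigma$ take values in $\mathcal T$ and that $\dot y_k=(Df(x(t))y)_k+\lambda_k\sigma_k$. Variation of constants gives
$$y=z+\mathcal Ky,\qquad z_k(t)=y_k(0)P_k(0,t)+\int_0^t\lambda_k\sigma_k(\tau)P_k(\tau,t)\,d\tau. \tag{9}$$

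### 6.2 Slow Solutions Are Nearly Static

We call a solution *slow on $[0,T]$* if $t\|\dot x(t)\|\le1$ on this interval. In that case $\|x(t)-x(\tau)\|\le\log(t/\tau)$ for $0<\tau\le t\le T$. Write $J(t)=DF(x(t))$ and $\bar K(t)=\int_0^tK(t,\tau)\,d\tau$.

**Lemma 8.** *If $x(\cdot)$ is slow on $[0,T]$, then for $t\le T$ it satisfies (2), and for all $j$,*
$$\|\Pi_j\bar K(t)-\Pi_{j\wedge j(t)}J(t)\|\le C\gamma. \tag{10}$$

*Proof.* Fix $t>0$ and $k$. Write $p=F_k(x(t))$ and $Q_\tau=Q_k(x(\tau))$. Since $pQ_t=0$,
$$\tfrac d{d\tau}(x_k-p)=\lambda_k(x_k-p)Q_\tau+\lambda_kp(Q_\tau-Q_t).$$
The last term is at most $C\lambda_k\log(t/\tau)$. By (5) and (8),
$$|x_k(t)-F_k(x(t))|\le C/(\lambda_kt). \tag{11}$$
Also $|x_k(t)-x_k(0)|\le C\lambda_kt$. Summing with (7) gives (2).

Fix $u\in\mathcal T$ with $\|u\|=1$. Let $\xi(\tau)=(\bar K(\tau)u)_k$ and $\eta=(J(t)u)_k$, so that $\eta Q_t+p\,DQ_k(x(t))[u]=0$. Then
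$$\tfrac d{d\tau}(\xi-\eta)=\lambda_k(\xi-\eta)Q_\tau+\lambda_k\Big(\eta(Q_\tau-Q_t)+x_k(\tau)DQ_k(x(\tau))[u]-p\,DQ_k(x(t))[u]\Big).$$
The bracket is at most $C\log(t/\tau)+C|x_k(\tau)-p|$. Moreover,
$$|x_k(\tau)-p|\le C/(\lambda_kt)+C\log(t/\tau).$$
This follows from (11) and (6) if $\tau\ge t/2$, and is trivial otherwise. By (5) and (8), $|\xi(t)-\eta|\le C/(\lambda_kt)$. We use this bound for $k\le j(t)$, and the bound $|\xi(t)|\le C\lambda_kt$ for $k>j(t)$. Then (7) gives (10). ∎

### 6.3 Inverting the Linearized Dynamics

We consider operators on bounded measurable functions $[0,T]\to\mathcal T$. A finite measure $\mu$ on $[0,\infty)$ *dominates* an operator $\mathcal A$ if $\|(\mathcal Ay)(t)\|\le(\mu*\|y\|)(t)$ for all $y$ and $t$. Sums and products of operators are dominated by sums and convolutions of measures. We write $|\mu|$ for the total mass.

**Lemma 9.** *If $\gamma$ is small enough, there is a measure $\mu$ with $|\mu|\le C$ that dominates $(I-\mathcal K)^{-1}$ for every $T$ and every solution that is slow on $[0,T]$.*

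*Proof.* Let $\mathcal K_j=(\Pi_j-\Pi_{j-1})\mathcal K$ and $\mathcal R_j=(I-\Pi_j\mathcal K)^{-1}$. The inverse exists because $\Pi_j\mathcal K$ is a Volterra operator with a bounded kernel. We construct by induction measures $\mu_j$ that dominate $\mathcal R_j$ and satisfy
$$|\mu_j|\le\exp\big(4C_1(a_1+\dots+a_j)\big),$$
for a constant $C_1$ fixed below. We start from the unit mass $\mu_0$ at zero.

*Step 1: the static inverse.* Fix $j\ge1$ and write $\Pi^t=\Pi_{(j-1)\wedge j(t)}$. For small $\gamma$, (2) and (A3) show that
$$H(t)=(I-\Pi^tJ(t))^{-1}$$
has norm at most $\kappa$. The objects with $1/t\le\lambda_k<1/\tau$ have total weight at most $\gamma(1+\log_2(t/\tau))$. Hence (6) and the resolvent identity give
$$\|H(t)-H(\tau)\|\le C\big(\gamma+\log(t/\tau)\big). \tag{12}$$

*Step 2: the reaction of the faster objects to object $j$.* For an arbitrary input $y$, let $z=\mathcal K_jy$. Its only nonzero component solves $\dot z_j=\lambda_j(z_jQ_j+x_jDQ_j[y])$. Thus
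$$\|z\|\le Ca_j\,E_j*\|y\|,\qquad\|\dot z\|\le Ca_j\lambda_j\big(\|y\|+E_j*\|y\|\big). \tag{13}$$
We compare $\mathcal R_{j-1}z$ with $Hz$. The residual $\zeta=z-(I-\Pi_{j-1}\mathcal K)(Hz)$ equals
$$\begin{aligned}\zeta(t)={}&\big(\Pi_{j-1}\bar K(t)-\Pi^tJ(t)\big)H(t)z(t)\\&+\int_0^t\Pi_{j-1}K(t,\tau)\big(H(\tau)-H(t)\big)z(t)\,d\tau\\&+\int_0^t\Pi_{j-1}K(t,\tau)H(\tau)\big(z(\tau)-z(t)\big)\,d\tau.\end{aligned}$$
The first term is at most $C\gamma\|z(t)\|$ by (10). So is the second, by (12), (8) and (7). In the third, we bound $\|z(\tau)-z(t)\|$ by $\int_\tau^t\|\dot z\|$ and exchange the integrals. This gives the bound
$$C\sum_{k<j}\frac{a_k}{\lambda_k}\,(E_k*\|\dot z\|)(t).$$
Since $\lambda_k\ge\lambda_j$ for $k<j$, (7) gives $\sum_{k<j}a_k\lambda_j/\lambda_k\le4\gamma$. By (13), the map $y\mapsto\zeta$ is therefore dominated by a measure of mass at most $C\gamma a_j$.

We have $\mathcal R_{j-1}z=Hz+\mathcal R_{j-1}\zeta$. Hence $\mathcal R_{j-1}\mathcal K_j$ is dominated by a measure $\nu_j$ with
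$$|\nu_j|\le C_1a_j(1+\gamma|\mu_{j-1}|),$$
where $C_1$ depends neither on $j$ nor on $\mu_{j-1}$.

*Step 3: adding object $j$.* Take $\gamma\le\mathrm e^{-4C_1}$. Since $a_j\le\gamma$, we get $|\nu_j|\le2C_1a_j\le1/2$. Now
$$\mathcal R_j=(I-\mathcal R_{j-1}\mathcal K_j)^{-1}\mathcal R_{j-1}$$
is dominated by $\mu_j=\sum_{i\ge0}\nu_j^{*i}*\mu_{j-1}$. Its mass is at most $|\mu_{j-1}|/(1-2C_1a_j)\le|\mu_{j-1}|\mathrm e^{4C_1a_j}$. This completes the induction.

Take $\mu=\mu_n$. It is built only from constants, weights and speeds, so it depends neither on $T$ nor on the solution. ∎

### 6.4 Proof of Theorem 1 (Global Attraction)

Every solution is slow on some initial interval. Suppose that $x(\cdot)$ is slow on $[0,T]$. The velocity $y=\dot x$ solves the linearized equation, so (9) holds with $\sigma=0$ and $\|z\|\le CE$. Lemma 9 gives $\int_0^T\|y\|\le C$.

The function $\tilde y(t)=ty(t)$ satisfies
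$$(\tilde y-\mathcal K\tilde y)(t)=tz(t)+\int_0^t(t-\tau)K(t,\tau)y(\tau)\,d\tau.$$
Since $hE(h)\le C\gamma$, the right side is at most $C\gamma(1+\int_0^T\|y\|)\le C\gamma$. Applying Lemma 9 again gives $t\|\dot x(t)\|\le C\gamma$ on $[0,T]$. We choose $\gamma_0$ so that this bound is at most $1/2$. By continuity, every solution is then slow on $[0,\infty)$. This proves (2) and the last two bounds of (1).

Next apply (9) to $y=D\phi_t(x)u$. We obtain
$$\|D\phi_t(x)u\|\le C\|u\|\int_{[0,t]}\mathrm e^{-c\lambda_n(t-h)}\mu(dh).$$
The integral is at most $|\mu|$, tends to zero, and does not depend on $x$. Since $\mathcal X$ is convex, this proves the first bound of (1) and shows that any two trajectories merge. A fixed point exists by Brouwer's theorem, so it is unique and globally attracting. Taking $x=x^*$ gives the claim about eigenvalues. ∎

### 6.5 Derivatives of the Flow

For a list $L=(\ell_1,\dots,\ell_j)$ of objects, with repetitions allowed, define
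$$a_L=\prod_ia_{\ell_i},\qquad\lambda_L=\max_i\lambda_{\ell_i},\qquad b_k(L)=1+\frac{\mathbf 1\{k\in L\}}{a_k}.$$
For $|L|\le4$ we have $\sum_ka_kb_k(L)\le5$. Let $[g]_L$ be the supremum of $|D^jg(x)[u^1,\dots,u^j]|$ over $x\in\mathcal X$ and over $u^i\in\mathcal T$ supported on object $\ell_i$ with $|u^i_{\ell_i}|\le1$. Set $Y_k^L(t)=[(\phi_t)_k]_L$.

**Lemma 10.** *If $\gamma\le\gamma_0$ and $1\le|L|\le4$, then*
$$\sup_tY_k^L(t)+\lambda_L\int_0^\infty Y_k^L(t)\,dt\le C\,a_L\,b_k(L).$$

*Proof.* We use induction on $j=|L|$. The derivative $y=D^j\phi_t(x)[u^1,\dots,u^j]$ satisfies (9). Lemma 9 gives
$$|y_k|\le|z_k|+C\,E_k*\mu*\|z\|.$$
Convolution with a measure of bounded mass preserves bounds on the supremum and on the integral. It therefore suffices to bound each $|z_k|$ by a function that satisfies the claimed estimate and does not depend on $x$ or on the $u^i$.

For $j=1$, we have $|z_k(t)|\le C\,\mathbf 1\{k=\ell_1\}\,\mathrm e^{-c\lambda_kt}$, as required.

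For $j\ge2$, we have $y(0)=0$ and $|z_k|\le CE_k*|\sigma_k|$. By the chain rule and (4), $|\sigma_k|$ is bounded by a sum of boundedly many terms
$$C\,Y_k^{L_0}\prod_{i=1}^r\Big(\sum_\ell a_\ell Y_\ell^{L_i}\Big).$$
Here $L_0,\dots,L_r$ partition $L$ into strictly shorter lists, only $L_0$ may be empty, and $Y_k^\emptyset=1$. The induction hypothesis bounds the supremum of each term. To bound its integral, we integrate a factor whose list contains a fastest object of $L$, and take the supremum of the others. ∎

We also need two counting bounds. Write $\{L\}$ for the set of entries of $L$, and regard sets as lists without repetition. For a set $W$ and $\ell\in W$, (A1) gives
$$\sum_{e:\,M_e\supset W}\bar\rho_e\le C\lambda_\ell\,a_W/a_\ell. \tag{14}$$
For $j\le3$, $|W|\le2$ and any list $L'$,
$$\sum_{|L|=j}a_{\{L\}\setminus W}\;b_k(L,L')\le C\,b_k(W,L'). \tag{15}$$
Indeed, each entry of $L$ lies in $W$, repeats an earlier entry, or is summed against the probability vector $a$. The coefficients $a_{\{L\}\setminus W}$ thus sum to at most $C$. If $k\notin W$, those of the lists containing $k$ sum to at most $Ca_k$.

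### 6.6 Proof of Theorem 2 (Mean Field Approximation)

Let $g$ be $C^2$ and let $G_t=g\circ\phi_t$, so that $\partial_tG_t=DG_t[f]$. Differentiating $\mathbb E\,G_{t-\tau}(X(\tau))$ in $\tau$ gives, with $X=X(\tau)$,
$$\mathbb Eg(X(t))-g(\phi_t(x))=\int_0^t\mathbb E\sum_er_e(X)\Big(G_{t-\tau}(X+\Delta_e)-G_{t-\tau}(X)-DG_{t-\tau}(X)[\Delta_e]\Big)d\tau. \tag{16}$$
We split $\Delta_e$ into its single-object parts and use (14). For $j=2$, and for $j=3$ when $g$ is $C^3$, this gives
$$I_j:=\sum_e\bar\rho_e\int_0^\infty\sup_{\mathcal X}|D^jG_t[\Delta_e,\dots,\Delta_e]|\,dt\le C\sum_{|L|=j}\frac{a_{\{L\}}}{a_{\ell_1}}\,\lambda_L\int_0^\infty[G_t]_L\,dt. \tag{17}$$
By Taylor's formula, (16) is at most $I_2$ in absolute value. For $L=(\ell_1,\ell_2)$, the chain rule and Lemma 10 give
$$\lambda_L\int_0^\infty[G_t]_L\,dt\le Ca_L\Big(\sum_k[g]_k\,b_k(L)+\sum_{k,k'}[g]_{(k,k')}\,b_k(\ell_1)b_{k'}(\ell_2)\Big).$$
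We have $a_L/a_{\ell_1}\le\varepsilon$. Separating the cases $\ell_1\ne\ell_2$ and $\ell_1=\ell_2$ shows that $\sum_La_{\{L\}}b_k(\ell_1)b_{k'}(\ell_2)\le7b_k(k')$. With (15), we conclude that
$$|\mathbb Eg(X(t))-g(\phi_t(x))|\le C\varepsilon\,\mathcal N(g),\qquad\mathcal N(g)=\sum_k[g]_k+\sum_{k,k'}b_k(k')[g]_{(k,k')}. \tag{18}$$
The three test functions of Theorem 2 satisfy $\mathcal N(g)\le8$. For the steady state, we draw $X(0)$ from a stationary law, apply (18) conditionally on $X(0)$, and let $t\to\infty$ using Theorem 1. ∎

### 6.7 Proof of Theorem 3 (Refined Mean Field Approximation)

Fix $k$. We treat any $C^4$ function $g$ with $[g]_L\le Ca_Lb_k(L)$ for $1\le|L|\le4$. This includes $g(x)=x_{k,s}$.

By the chain rule, $[G_t]_L$ is at most a sum, over the partitions $L_1,\dots,L_r$ of $L$, of the terms
$$\sum_{k_1,\dots,k_r}[g]_{(k_1,\dots,k_r)}\prod_iY_{k_i}^{L_i}(t).$$
Lemma 10 and the inequality $b_k(k_1,\dots,k_r)\le1+\sum_i\mathbf 1\{k_i=k\}/a_k$ give
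$$\lambda_L\int_0^\infty[G_t]_L\,dt\le Ca_Lb_k(L). \tag{19}$$
By (17) and (15), $I_2\le C\varepsilon$ and $I_3\le C\varepsilon^2$. Define
$$\Gamma_t(x)=\tfrac12\sum_er_e(x)D^2G_t(x)[\Delta_e,\Delta_e].$$
By Taylor's formula, (16) equals $\int_0^t\mathbb E\,\Gamma_\tau(X(t-\tau))\,d\tau+O(\varepsilon^2)$.

We now bound the derivatives of $\Gamma_t$ along a list $L'$ of length one or two. Leibniz's rule splits $L'$ into three parts:

- $L_0$ acts on $\rho_e$;
- $W$ acts on the product $\prod_{\ell\in M_e}x_{\ell,s_\ell}$;
- $L_1$ acts on $G_t$.

The term vanishes unless $W$ consists of distinct elements of $M_e$. By (A1), (14), (19) and (15), its contribution to $\int_0^\infty[\Gamma_t]_{L'}\,dt$ is at most
$$C\sum_{|L|=2}a_{L_0}\frac{a_{\{L\}\cup W}}{a_{\ell_1}}\,a_La_{L_1}b_k(L,L_1)\le C\varepsilon\,a_{L'}\sum_{|L|=2}a_{\{L\}\setminus W}\,b_k(L,L_1)\le C\varepsilon\,a_{L'}b_k(L').$$
Since $b_\ell(\ell')a_\ell a_{\ell'}\le2a_{\{\ell,\ell'\}}$, (15) yields $\int_0^\infty\mathcal N(\Gamma_t)\,dt\le C\varepsilon$. Applying (18) to each $\Gamma_\tau$, we obtain
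$$\mathbb Eg(X(t))=g(\phi_t(x))+\int_0^t\Gamma_\tau(\phi_{t-\tau}(x))\,d\tau+O(\varepsilon^2). \tag{20}$$
For $g(x)=x_{k,s}$, the integral equals $v_{k,s}(x,t)$. This is the identity of [1, Appendix D.3], whose proof uses only smoothness of the rates.

Finally, $I_2<\infty$ allows dominated convergence in (20). Under any stationary law,
$$\mathbb Eg(X)=g(x^*)+\int_0^\infty\Gamma_\tau(x^*)\,d\tau+O(\varepsilon^2). \tag{21}$$
For $g(x)=x_{k,s}$, this integral is $\lim_tv_{k,s}(x,t)=v^*_{k,s}$. ∎

## 7 Conclusion

When objects mix at sufficiently spread speeds, the fixed point method can be justified from the fixed point map itself. Static nondegeneracy gives global attraction, and it extends the error bounds of [1] to all times and to the steady state. For a common rule, it is also necessary for time-uniform mean-square accuracy $O(1/n)$.

Two questions remain open. The first is to find realistic values of $\gamma_0$ for specific models. The second is to describe the dynamics when (A3) fails and the continuation path in (2) reaches a fold.

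## References

[1] S. Allmeier, N. Gast. Mean field and refined mean field approximations for heterogeneous systems: It works! *Proc. ACM Meas. Anal. Comput. Syst.* 6(1), 2022. arXiv:2111.01594.

[2] S. Allmeier, N. Gast. Bias and refinement of multiscale mean field models. arXiv:2211.11382.

[3] F. M. Atay. Distributed delays facilitate amplitude death of coupled oscillators. *Phys. Rev. Lett.* 91, 2003.

[4] M. Benaïm, J.-Y. Le Boudec. A class of mean field interaction models for computer and communication systems. *Perform. Eval.* 65, 2008.

[5] J. Cho, J.-Y. Le Boudec, Y. Jiang. On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol. *IEEE Trans. Inf. Theory* 58, 2012. arXiv:1106.6328.

[6] S.-N. Chow, J. Mallet-Paret, J. A. Yorke. Finding zeroes of maps: homotopy methods that are constructive with probability one. *Math. Comp.* 32, 1978.

[7] A. B. Duthie. Component response rate variation underlies the stability of highly complex finite systems. arXiv:1806.01029.

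[8] S. N. Ethier, T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[9] R. Fernández, L. R. Fontes, E. J. Neves. Density-profile processes describing biological signaling networks: almost sure convergence to deterministic trajectories. *J. Stat. Phys.* 136, 2009.

[10] M. E. Fisher, A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54, 1958.

[11] N. Gast. Expected values estimated via mean-field approximation are 1/N-accurate. *Proc. ACM Meas. Anal. Comput. Syst.* 1(1), 2017.

[12] N. Gast, L. Bortolussi, M. Tribastone. Size expansions of mean field approximation: transient and steady-state analysis. *Perform. Eval.* 129, 2019.

[13] R. B. Kellogg. Uniqueness in the Schauder fixed point theorem. *Proc. Amer. Math. Soc.* 60, 1976.

[14] V. N. Kolokoltsov, J. Li, W. Yang. Mean field games and nonlinear Markov processes. arXiv:1112.3744.

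[15] A. Kumar, E. Altman, D. Miorandi, M. Goyal. New insights from a fixed-point analysis of single cell IEEE 802.11 WLANs. *IEEE/ACM Trans. Netw.* 15, 2007.

[16] R. E. Mirollo, S. H. Strogatz. Amplitude death in an array of limit-cycle oscillators. *J. Stat. Phys.* 60, 1990.

[17] C. Soulé. Graphic requirements for multistationarity. *ComPlexUs* 1, 2003.

[18] S. Yasodharan, R. Sundaresan. The four levels of fixed-points in mean-field models. arXiv:2106.02807.

[19] L. Ying. On the approximation error of mean-field models. *ACM SIGMETRICS*, 2016.

[20] L. Ying. Steady-state approximation error of heterogeneous mean-field models. arXiv:2606.09022.

[21] L. Ying. Second-order steady-state approximation of heterogeneous mean-field models. arXiv:2611.24123.

## A Static Criteria

### A.1 Proof of Proposition 6

Assumption (A1) follows from the chain rule. Write $DF(x)=UV$, where $Vu=\sum_ka_ku_kO_k$ and $(U\xi)_k=D\tilde F_k(y)\xi$. Both maps are bounded, and
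$$(I-\Pi_jUV)^{-1}=I+\Pi_jU(I-V\Pi_jU)^{-1}V. \tag{22}$$
The $p\times p$ matrix $A=V\Pi_jU=\sum_{k\le j}a_kDR_k(y)$ is bounded and has the given sign pattern.

Expand $\det(I-A)$ over families of vertex-disjoint directed cycles. Each cycle contributes a factor equal to minus the product of its entries, which is nonnegative. The empty family contributes $1$. Thus $\det(I-A)\ge1$, and Cramer's rule bounds (22). ∎

### A.2 Proof of Theorem 4(a)

*Sufficiency.* Assumptions (A1) and (A2) follow from compactness of the simplex. By compactness again, there is $\delta>0$ such that $(I-\theta D\bar F(m))^{-1}$ exists and is bounded on the set where $m\ge\theta\bar F(m)-\delta$.

If $\|\Pi_j(x-F(x))\|\le\delta$, then $(\theta,m)=(j/n,m(x))$ lies in this set. Now (22), with $Vu=m(u)$ and $V\Pi_jU=\theta D\bar F(m)$, proves (A3). Theorem 2 gives (3).

*Necessity.* Suppose that (3) holds and that the rule is degenerate at $(\theta,m^0)$. Then $\theta>0$. Write $p=\bar F(m^0)$, and evaluate $Q$, $DQ$ and $D\bar F$ at $m^0$.

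Choose an integer $N\ge1/\gamma_0$. For $i=1,\dots,N$, create a class of objects of speed $2^i$, with $\lfloor n\theta p_s/N\rfloor$ objects initially in each state $s$. Give the remaining objects the initial counts $n(m^0-\theta p)+O(1)$ and the speeds $\eta,\eta/2,\eta/4,\dots$, where $\eta\le1$. Then $\gamma\le\max(1/N,1/n)\le\gamma_0$ for large $n$.

By (3), the coordinates of $m(X(t))$ have variance at most $C/n$. Letting $\eta\to0$ with $n$ and $t$ fixed, we get the same bound when the remaining objects are frozen.

The class counts now form a density-dependent process whose fluid limit is at rest. By the central limit theorem for such processes [8, Chapter 11, Theorem 2.3], their deviations from the fluid limit, divided by $\sqrt n$, converge in law to the solution of
$$d\xi_i=2^i\Big(\xi_iQ+\frac\theta N\,p\,DQ[\bar\xi]\Big)dt+dB_i,\qquad\bar\xi=\sum_i\xi_i,\qquad\xi(0)=0.$$
The $B_i$ are independent Brownian motions. They are nondegenerate on zero-sum vectors because $Q$ is irreducible. Fatou's lemma, applied to the difference of two independent copies, gives $\sup_t\mathbb E|\bar\xi(t)|^2<\infty$. By (5), each $\xi_i(t)$ is then also bounded in $L^2$.

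On the other hand, take $u\ne0$ with $u=\theta D\bar F[u]$. Since $D\bar F[u]\,Q+p\,DQ[u]=0$, the drift vanishes at $\xi_1=\dots=\xi_N=u/N$. The drift matrix is therefore singular, so some nonzero linear form of $\xi$ has no drift. This form is a Brownian motion with positive variance, which contradicts the $L^2$ bound. ∎

### A.3 Proof of Theorem 4(b)

Let $r=\gamma_1/18$, and choose an odd $N$ with $5/N<2r^2$. The rule consists of $N$ separate rings as in Section 5.2, each of length $N$, with gains $\beta_j=N/j$ for $j=1,\dots,N$. It is nondegenerate because, as in Section A.1, $\det(I-\theta D\bar F)=\det(I-\theta DR)\ge1$.

Given speeds with $\gamma\ge\gamma_1$, rescale time so that the octave $[1,2)$ has weight at least $\gamma_1$. The function
$$h(z)=\frac1n\sum_k\frac{\lambda_k}{\lambda_k+z}$$
satisfies $|h|\le1$ for $\operatorname{Re}z\ge0$. It also satisfies $0<h(1)<1$ and $|h'(1)|\ge2\gamma_1/9=4r$. On the circle $|z-1|=r$, Cauchy's estimates give
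$$|h(z)-h(1)-h'(1)(z-1)|\le2r^2.$$
By Rouché's theorem, $h$ takes inside this circle every value at distance less than $2r^2$ from $h(1)$.

Let $j=\lceil Nh(1)\rceil$ and $\zeta=\beta_j\mathrm e^{\mathrm i\pi/N}$. Then $|1/\zeta-h(1)|\le(1+\pi)/N<2r^2$. Hence $\zeta h(z)=1$ for some $z$ with $\operatorname{Re}z>0$.

In ring $j$, the mean $\sigma_{k,i}$ of spin $i$ of object $k$ obeys the closed linearized equation
$$\dot\sigma_{k,i}=-\lambda_k\Big(\sigma_{k,i}+\frac{\beta_j}n\sum_\ell\sigma_{\ell,i-1}\Big).$$
Put $\omega=-\mathrm e^{\mathrm i\pi/N}$, so that $\omega^N=1$. Then $\sigma_{k,i}=\omega^{-i}\lambda_k/(\lambda_k+z)$ is an eigenvector with eigenvalue $z$. ∎

## B Stationary Fluctuations

### B.1 Proof of Theorem 5

We have $x_k^*=m^*$ for all $k$. Evaluate $Q$ and $DQ$ at $m^*$. Fix $h\in[-1,1]^{\mathcal S}$, and apply (21) to $g(x)=\langle h,m(x)-m^*\rangle^2$. This gives
$$\mathbb Eg(X)=\sum_k\sum_{s\ne s'}\lambda_km^*_sQ_{ss'}\int_0^\infty\langle h,y(t)\rangle^2dt+O(n^{-2}). \tag{23}$$
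Here $y(t)=m(D\phi_t(x^*)\Delta_e)$, and $e$ moves object $k$ from $s$ to $s'$.

Put $\Delta=\mathbf 1_{s'}-\mathbf 1_s$. The function $y$ decays exponentially by Theorem 1. By (9), its Fourier transform satisfies
$$(I-A(\omega))\,\hat y(\omega)=\frac1n\Delta(\mathrm i\omega-\lambda_kQ)^{-1},\qquad A(\omega)u=\frac1n\sum_\ell m^*DQ[u]\,(\mathrm i\omega/\lambda_\ell-Q)^{-1}.$$
On zero-sum vectors, $(\mathrm i\nu-Q)^{-1}$ has norm at most $C/(1+|\nu|)$, and it differs from $(-Q)^{-1}$ by at most $C|\nu|$. Hence (7) gives
$$A(\omega)=\theta J+O(\gamma),\qquad\theta=j(1/|\omega|)/n.$$
Moreover, $|\theta-k/n|\le\gamma\big(1+\big|\log_2(|\omega|/\lambda_k)\big|\big)$.

By nondegeneracy, $(I-\theta J)^{-1}$ is bounded for $\theta\in[0,1]$. Let $H_k=(I-\frac knJ)^{-1}$. For small $\gamma$,
$$\big|n\hat y(\omega)-H_k\big(\Delta(\mathrm i\omega-\lambda_kQ)^{-1}\big)\big|\le C\gamma\,\frac{1+\big|\log(|\omega|/\lambda_k)\big|}{\lambda_k+|\omega|}.$$
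The right side has $L^2$ norm $O(\gamma\lambda_k^{-1/2})$, and the main term has $L^2$ norm $O(\lambda_k^{-1/2})$. Let $\psi_k(s)=\langle h,H_k(\mathbf 1_s-m^*)\rangle$. Plancherel's theorem gives
$$n^2\lambda_k\int_0^\infty\langle h,y\rangle^2dt=\int_0^\infty\big(\mathrm e^{tQ}\psi_k(s')-\mathrm e^{tQ}\psi_k(s)\big)^2dt+O(\gamma).$$
When summed against $m_s^*Q_{ss'}$, the last integrand equals $-\frac d{dt}\sum_sm^*_s(\mathrm e^{tQ}\psi_k(s))^2$. Since $\psi_k$ has mean zero under $m^*$, (23) becomes
$$n\,\mathbb Eg(X)=\frac1n\sum_k\sum_sm_s^*\psi_k(s)^2+O(\gamma).$$
This Riemann sum differs from the corresponding integral by $O(1/n)$, and $1/n\le\gamma$. Polarization in $h$ completes the proof. ∎

### B.2 Proof of Proposition 7

*Spread speeds.* We project Theorem 5 onto the three spin means. At the fixed point, the spins have identity covariance. The matrix $DR(0)$ is normal, with eigenvalues $-\beta\omega$ where $\omega^3=1$. The trace is therefore $\sum_\omega\int_0^1|1+\theta\beta\omega|^{-2}d\theta+O(\gamma)$, which is the stated formula.

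*Equal speeds.* Take all speeds equal to one. Then $y$ is a Markov chain, whose generator we call $\mathcal L$. Let $D_i=y_i-y_{i-1}$ and $V=\sum_iD_i^2$. A direct computation gives
$$\mathcal LV=-2V-2\sum_i\beta_iD_iD_{i-1}+\frac4n\sum_i\big(1+y_i\tanh(\beta y_{i-1})\big).$$
The $\beta_i\in[0,\beta]$ are difference quotients of $\tanh(\beta\,\cdot)$, and they tend to $\beta$ as $y\to0$. Since $\sum_iD_i=0$, we have $\sum_iD_iD_{i-1}=-V/2$. As $\beta>2$, there are $\eta,c_1>0$ such that $\mathcal LV\ge c_1(V+1/n)$ when $|y|\le\eta$. Everywhere, $\mathcal LV\ge-CV$.

The total jump rate is at most $3n$, and the jumps of $V$ are at most $C(\sqrt V/n+n^{-2})$. Let $U=V+A/n$ with $A\ge1$. The relative jumps of $U$ are $O(n^{-1/2})$. We use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, together with $nU\ge A$. For large $n$, this gives
$$\mathcal L\log U\ge\frac{\mathcal LV-C(V+1/n)/A}{U}.$$
Fix $A$ with $C/A\le c_1/2$. Then $\mathcal L\log U\ge c_1/(2A)$ when $|y|\le\eta$, and $\mathcal L\log U\ge-C$ everywhere. In steady state, $\mathbb E\,\mathcal L\log U=0$. Hence $\mathbb P(|y|>\eta)$ is bounded below uniformly in large $n$. ∎
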